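\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

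\title{\textsc{The Optimal Logarithmic Regret Coefficient in Online Linear Quadratic Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known linear system with Gaussian noise is to be controlled while its quadratic costs are taken from a compact convex set $\cC$ and disclosed after each step. Logarithmic regret is known to be attainable. We identify the optimal coefficient $\Gamma(\cC)$ of $\log T$ by a variational formula. A Riccati controller with a small learned correction has regret at most $(\Gamma(\cC)+o(1))\log T$ on every stabilizable system, without knowing $\cC$ or $T$. No controller does better once $\cC$ is enlarged by an arbitrarily small amount. For single-input systems with the trace-bounded costs of Akbari, Gharesifard and Linder, the minimax regret equals $(\Gamma(\cC)+o(1))\log T$ for all but countably many values of the trace bound. We also show that the coefficient of their online Riccati algorithm can exceed the optimal one by an arbitrarily large factor.
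\end{abstract}

\section{Introduction}

A controller often has to act before it knows what its actions will cost. Online optimization judges such decisions by their \emph{regret}, the excess cost over the best fixed decision in hindsight. When the decisions are inputs to a dynamical system, each of them affects all later states, and so it is exposed to all later cost functions.

We work in the model of Cohen et al.~\cite{cohen}. The system is linear and known, the noise is Gaussian, and the quadratic costs vary arbitrarily. They obtained regret $\cO(\sqrt T)$ by semidefinite programming. Akbari, Gharesifard and Linder~\cite{agl}, whose work is our starting point, apply one Newton--Hewer step~\cite{hewer} per round to the average of the past costs. Their main result~\cite[Theorem 5.1]{agl} is an $\cO(\log T)$ bound, under the hypothesis that the iterates stay bounded. They verify this hypothesis for scalar systems. Polylogarithmic bounds are known for strongly convex costs with stochastic noise~\cite{ahs}, for fixed quadratic costs with adversarial noise~\cite{fs}, and for changing strongly convex costs with adversarial noise~\cite{simchowitz}. In the last setting, Xu~\cite{xu} recently obtained regret $\cO(nm\log T)$ against linear state feedback, for $n$ states and $m$ inputs, with an algorithm that need not be efficient. These results concern the order of growth. We know of none that determines the optimal coefficient of $\log T$ in the model of~\cite{cohen,agl}.

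Exact coefficients are known for some games without dynamics, notably for quadratic and strongly convex losses~\cite{tw,abrt}. Abernethy et al.~\cite{aabr} express the value of such games as a gap in Jensen's inequality along a stochastic process. Our lower bound follows this view, and it borrows from these works the idea of an adversary whose next move is centered at the current leader. The effect of delay on prediction was studied in~\cite{wo}. Our controller adapts the quadratic potential of defensive forecasting~\cite{vts} and the idea of competing with continuous functions of the past~\cite{vovk}. Sharp logarithmic expansions for a different linear quadratic problem, in which the noise law is uncertain, appear in~\cite{drr}.

\medskip
\noindent{\bf Contributions.} We call a stationary cost process \emph{neutral} if a controller who knows its law finds one constant gain optimal, whatever it has observed. The constant $\Gamma(\cC)$ measures the largest long-run variance of the policy gradient that neutral processes can produce, relative to the curvature of the cost.
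\begin{itemize}
\item One algorithm has regret at most $(\Gamma(\cC)+o(1))\log T$ for all compact convex sets $\cC$ of positive-definite costs simultaneously, with no hypothesis on its iterates (Theorem~\ref{thm:main}(a)).
\item A matching lower bound holds for all controllers, including nonlinear and randomized ones, on every neighborhood of $\cC$ (Theorem~\ref{thm:main}(b)). In several cases the neighborhood can be dropped (Corollary~\ref{cor:exact}).
\item For invertible $A$ and $B$ and a fixed control cost, $\Gamma(\cC)$ is given by the Hessian of the Riccati solution. Already for scalar systems, the algorithm of~\cite{agl} loses a factor that grows with the time constant of the closed loop (Section~\ref{sec:examples}).
\end{itemize}
Remark~\ref{rem:scope} states what remains open.

\medskip
\noindent{\bf Notation.} The space of symmetric $k\times k$ matrices is $\Sym^k$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $M\bullet M'=\Tr(M^\top M')$, and $\succeq$ for the semidefinite order. For $P\in\Sym^n$ we put $P^\sharp=\diag(P,0)\in\Sym^{n+m}$. The closed $\eps$-neighborhood of $\cC$ in $\Sym^{n+m}$ is $\cC^\eps$, where $\eps$ is always small enough that its elements are positive-definite. Logarithms are natural.

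\section{Problem Formulation}

\subsection{Linear Quadratic Gaussian Control}
The state $x_t\in\real^n$ and the input $u_t\in\real^m$ obey
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge1,
\]
where the $w_t\sim\mathcal N(0,W)$ are independent of each other and of the Gaussian vector $x_1$. With $z_t=(x_t,u_t)$, round $t$ costs $z_t^\top C_tz_t$. We partition matrices in $\Sym^{n+m}$ as
\[
C=\begin{pmatrix}Q&N^\top\\ N&R\end{pmatrix}.
\]
The costs in~\cite{cohen,agl} have $N=0$.

A gain $K$ defines the policy $u=-Kx$. Put $L_K=A-BK$ and $E_K=\left(\begin{smallmatrix}I\\-K\end{smallmatrix}\right)$, and define two linear functions of $(C,P)\in\Sym^{n+m}\times\Sym^n$:
\[
q_K(C,P)=E_K^\top CE_K+L_K^\top PL_K,\qquad g_K(C,P)=RK-N-B^\top PL_K .
\]
Expanding gives
\begin{equation}\label{eq:quad}
q_{K+D}=q_K+D^\top g_K+g_K^\top D+D^\top(R+B^\top PB)D .
\end{equation}
Likewise, if $g_K(C,P')=0$ and $q_K(C,P')=P$, then for all $z=(x,u)$,
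\begin{equation}\label{eq:square}
z^\top Cz+(Ax+Bu)^\top P'(Ax+Bu)=x^\top Px+(u+Kx)^\top(R+B^\top P'B)(u+Kx).
\end{equation}

The gain $K$ is \emph{stable} if $L_K$ has spectral radius less than one. In that case let
\[
\cL_K(Y)=\sum_{j\ge0}(L_K^j)^\top YL_K^j,\qquad X_K=\sum_{j\ge0}L_K^jW(L_K^j)^\top ,
\]
and define three linear functions of $C$:
\[
P_K(C)=\cL_K(E_K^\top CE_K),\qquad \gamma_K(C)=g_K(C,P_K(C)),\qquad G_K(C)=R+B^\top P_K(C)B .
\]
They are the cost-to-go, the gradient and the curvature of the policy $K$. Since $\cL_K(P'-L_K^\top P'L_K)=P'$, the matrix $\Theta=C+(P'-P)^\sharp$ satisfies
\begin{equation}\label{eq:key}
\begin{aligned}
P_K(\Theta)&=P'+\cL_K\big(q_K(C,P')-P\big),\\
\gamma_K(\Theta)&=g_K(C,P')-B^\top\cL_K\big(q_K(C,P')-P\big)L_K .
\end{aligned}
\end{equation}

\subsection{The Riccati Solution as a Function of the Cost}
We use the following classical facts~\cite{lr,hewer}. If $(A,B)$ is stabilizable and $C\succ0$, exactly one stable gain $K=K(C)$ satisfies $\gamma_K(C)=0$. The matrix $P(C)=P_{K(C)}(C)$ is the stabilizing solution of the discrete algebraic Riccati equation, and $P(C)\preceq P_{K'}(C)$ for every stable $K'$. We put
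\[
G(C)=G_{K(C)}(C),\qquad J(C)=P(C)\bullet W .
\]
The map $K(\cdot)$ is homogeneous of degree zero, and $P,G,J$ are homogeneous of degree one. By Lemma~\ref{lem:smooth} they are smooth, and with $K=K(C)$,
\begin{equation}\label{eq:der}
\begin{gathered}
\mathrm DK(C)[\Delta]=-G(C)^{-1}\gamma_K(\Delta),\qquad \mathrm DP(C)[\Delta]=P_K(\Delta),\qquad \mathrm DG(C)[\Delta]=G_K(\Delta),\\
\mathrm D^2J(C)[\Delta,\Delta]=-2\Tr\big(G(C)^{-1}\gamma_K(\Delta)X_K\gamma_K(\Delta)^\top\big).
\end{gathered}
\end{equation}
Let $\cD$ be a compact set of positive-definite matrices. If $S/t\in\cD$, $K=K(S)$ and $\Delta$ is bounded, then Taylor's formula and homogeneity give, as $t\to\infty$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
K(S+\Delta)-K(S)&=-G(S)^{-1}\gamma_K(\Delta)+\cO(t^{-2}),\\
P(S+\Delta)-P(S)&=P_K(\Delta)+\cO(t^{-1}),\\
J(S+\Delta)-J(S)&=P_K(\Delta)\bullet W-\Tr\big(G(S)^{-1}\gamma_K(\Delta)X_K\gamma_K(\Delta)^\top\big)+\cO(t^{-2}).
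\end{aligned}
\end{equation}
Choose $0<\mu<\nu$ with $C\succeq\mu I$ and $P(C)\preceq\nu I$ on $\cD$. Then
\begin{equation}\label{eq:lyap}
P(C)\succeq\mu I,\qquad L_{K(C)}^\top P(C)L_{K(C)}\preceq(1-\mu/\nu)P(C),
\end{equation}
so the gains in $K(\cD)$ are uniformly exponentially stable.

\subsection{Problem Setting}
A sequence $C_1,C_2,\ldots$ in a set $\cC$ is fixed in advance, and $C_t$ is disclosed after $u_t$ is chosen. A \emph{controller} chooses $u_t$ as a measurable function of $x_1,\ldots,x_t$, of $C_1,\ldots,C_{t-1}$, and of an independent random seed. Its regret is
\[
\cR(T)=\E\sum_{t=1}^Tz_t^\top C_tz_t-\inf_{K\text{ stable}}\E\sum_{t=1}^T(z_t^K)^\top C_tz_t^K ,
\]
where $z^K$ is the trajectory of the policy $K$. The \emph{minimax regret} $\cR^\star(T,\cC)$ is the infimum over controllers of the supremum of $\cR(T)$ over sequences in $\cC$. We write $S_t=C_1+\cdots+C_t$ and $\bar C_t=S_t/t$.

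By a \emph{cost structure} we mean one of the following affine subspaces $\cA$ of $\Sym^{n+m}$, where $R_0\succ0$ is fixed:
\[
\text{(I) }\ \Sym^{n+m},\qquad
\text{(II) }\ \{\diag(Q,\alpha R_0):Q\in\Sym^n,\ \alpha\in\real\},\qquad
\text{(III) }\ \{\diag(Q,R_0):Q\in\Sym^n\}.
\]
For $m=1$, structure (II) consists of all block-diagonal matrices.

\section{Neutral Cost Processes}

In this section $(A,B)$ is stabilizable and $\cC$ is a compact convex set of positive-definite matrices. For a stable $K$ and a bounded sequence $c=(c_j)_{j\in\mathbb Z}$ in $\Sym^{n+m}$, put
\begin{equation}\label{eq:ph}
p_j=\sum_{i\ge0}(L_K^i)^\top E_K^\top c_{j+i}E_KL_K^i,\qquad h_j=B^\top\cL_K(p_j)L_K .
\end{equation}
Thus $p_j=q_K(c_j,p_{j+1})$ is the cost-to-go of $K$ from time $j$. When $c$ is random, $\E_j$ denotes conditional expectation given $(c_i)_{i<j}$.

\begin{definition}
A stationary process $c$ with values in $\cC$ is \emph{$K$-neutral} if $\E_0\,g_K(c_0,p_1)=0$. Its \emph{curvature} and \emph{variance} are
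\[
G=G_K(\E c_0),\qquad V=\lim_{T\to\infty}\frac1T\,\E\big[\gamma_K(c_1+\cdots+c_T)\,X_K\,\gamma_K(c_1+\cdots+c_T)^\top\big].
\]
The set of all pairs $(G,V)$ of $K$-neutral processes is denoted by $\cS_K$.
\end{definition}

By~\eqref{eq:quad}, neutrality says that no deviation from $K$ based on past costs lowers the expected cost. Every i.i.d.\ process is $K(\E c_0)$-neutral. A neutral process may also be predictable in ways that the controller cannot use, and this can increase $V$. The next lemma is an instance of Gordin's martingale decomposition~\cite{gordin}.

\begin{lemma}\label{lem:mart}
Let $c$ be $K$-neutral. Put $\pi_j=\E_jp_j$ and $\xi_j=\gamma_K\big(c_j+(\pi_{j+1}-\pi_j)^\sharp\big)$. Then $K=K(\E c_0)$,
\begin{equation}\label{eq:pi}
\E_j\,g_K(c_j,\pi_{j+1})=0,\qquad \E_j\,q_K(c_j,\pi_{j+1})=\pi_j ,
\end{equation}
and $V$ exists and equals $\E[\xi_0X_K\xi_0^\top]$. Moreover, for every $Y\succ0$,
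\begin{equation}\label{eq:V}
\Tr(Y^{-1}V)=\E\Tr\big(Y^{-1}\gamma_K(c_0)X_K(\gamma_K(c_0)-2h_1)^\top\big).
\end{equation}
\end{lemma}

\begin{proof}
The tower property gives~\eqref{eq:pi}, and then~\eqref{eq:key} gives $\E_j\xi_j=0$. Write $\gamma_j=\gamma_K(c_j)$ and $\eta_j=\E_jh_j=-\gamma_K(\pi_j^\sharp)$. Then $\xi_j=\gamma_j+\eta_j-\eta_{j+1}$ is a stationary martingale difference sequence. Hence $\E\gamma_0=0$, which means $K=K(\E c_0)$. The partial sums of $\gamma_j$ and of $\xi_j$ differ by a bounded amount, so $V=\E[\xi_0X_K\xi_0^\top]$.

Now use the semi-inner product $\langle M,M'\rangle=\E\Tr(Y^{-1}MX_KM'^\top)$ with seminorm $|\cdot|$. We have $\gamma_0-\eta_1=\xi_0-\eta_0$, $\langle\xi_0,\eta_0\rangle=0$ and $|\eta_0|=|\eta_1|$. Therefore
\[
|\xi_0|^2=|\gamma_0|^2-2\langle\gamma_0,\eta_1\rangle=|\gamma_0|^2-2\langle\gamma_0,h_1\rangle ,
\]
which is~\eqref{eq:V}.
\end{proof}

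The sets $\cS_K$ are therefore uniformly bounded, and they are nonempty exactly for $K\in K(\cC)$. We will see that a neutral process forces regret $\Tr(\bar G^{-1}V)/t$ in round $t$, where $\bar G$ is the average curvature of all earlier rounds. The adversary may also alternate between processes, which moves $\bar G$ on the time scale $s=\log t$.

\begin{definition}\label{def:gamma}
A \emph{schedule} consists of a gain $K$ and a periodic, piecewise constant map $s\mapsto(G(s),V(s))\in\cS_K$ on $\real$. If $\tau$ is a period, the \emph{value} of the schedule is
\[
\frac1\tau\int_0^\tau\Tr\big(\bar G(s)^{-1}V(s)\big)\,ds,\qquad\text{where}\quad \bar G(s)=\int_{-\infty}^se^{s'-s}G(s')\,ds' .
\]
We define $\Gamma(\cC)\in[0,\infty)$ as the supremum of the values of all schedules.
\end{definition}

With a single input, alternating does not help.

\begin{proposition}\label{prop:single}
If $m=1$, then $\Gamma(\cC)$ is the supremum of $V/G$ over all neutral processes.
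\end{proposition}

\begin{proof}
A constant schedule has value $V/G$. For a general schedule, $\bar G'=G-\bar G$, so $G/\bar G=1+(\log\bar G)'$ has mean one over a period. Its value is thus a weighted average of the ratios $V(s)/G(s)$.
\end{proof}

For the upper bound we need a dual description of $\Gamma=\Gamma(\cC)$. The construction is that of the available storage in dissipativity theory~\cite{willems}. Fix $0<a<b$ such that $\mathcal G=\{Y:aI\preceq Y\preceq bI\}$ contains $G(\cC)$.

\begin{proposition}\label{prop:potential}
For every $K\in K(\cC)$ and $\delta>0$ there is a polynomial $\psi$ on $\Sym^m$, with rational coefficients, such that
\[
\Tr(Y^{-1}V)+\nabla\psi(Y)\bullet(G-Y)\le\Gamma+\delta\qquad\text{for all }Y\in\mathcal G,\ (G,V)\in\cS_K .
\]
\end{proposition}

\begin{proof}
Let $\mathcal U=\{Y:\frac a2I\prec Y\prec2bI\}$. Take $Y\in\mathcal U$ and a piecewise constant path $(G,V):[0,\tau)\to\cS_K$. The solution of $Y'(s)=G(s)-Y(s)$ with $Y(0)=Y$ stays in $\mathcal U$. Put
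\[
\mathcal I(Y)=\int_0^\tau\big(\Tr(Y(s)^{-1}V(s))-\Gamma\big)\,ds .
\]
The difference of two solutions decays as $e^{-s}$, so $\mathcal I$ is Lipschitz on $\mathcal U$ with a constant independent of the path and of $\tau$. The periodic extension of the path is a schedule, and $\mathcal I(\bar G(0))\le0$ by the definition of $\Gamma$. Hence the supremum $\psi_0(Y)$ of $\mathcal I(Y)$ over all paths and all $\tau$ is finite and Lipschitz.

Prepending a constant piece $(G,V)$ of length $s$ to a path shows that
\[
\psi_0(Y)\ge\int_0^s\big(\Tr(Y(s')^{-1}V)-\Gamma\big)\,ds'+\psi_0(Y(s)).
\]
Divide by $s$ and let $s\downarrow0$. The asserted inequality follows for $\psi_0$, with $\delta=0$, wherever $\psi_0$ is differentiable, hence almost everywhere in $\mathcal U$. Since $\nabla\psi_0$ is bounded, mollifying at a small scale preserves the inequality on $\mathcal G$ up to $\delta/2$. Finally, approximate the mollified function and its gradient uniformly on $\mathcal G$ by a rational polynomial and its gradient.
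\end{proof}

\section{The Corrected Riccati Algorithm}

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, $W\succ0$, and $\cC$ is a nonempty compact convex set of positive-definite matrices.
\end{assumption}

The algorithm starts from the \emph{leader} $K_t^\star=K(\bar C_{t-1})$, $t\ge2$. It keeps track of the correlation between past gradients and a list of test functions of the history. Whenever a test function has predicted the gradient, the algorithm moves the gain against the prediction.

A \emph{test function} has the form $\cos\lambda$ or $\sin\lambda$, where $\lambda$ is a linear form with rational coefficients in finitely many entries of matrices $\bar C,c_{-1},c_{-2},\ldots\in\Sym^{n+m}$. Fix an enumeration $\varphi_1,\varphi_2,\ldots$ of all test functions, with repetitions allowed, in which $\varphi_i$ does not involve $c_{-j}$ for $j>i$. Put
\[
\varphi_{i,t}=\varphi_i(\bar C_{t-1},C_{t-1},\ldots,C_{t-i})\ \text{ if }t\ge2^i,\qquad\varphi_{i,t}=0\ \text{ otherwise.}
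\]
The gradient for round $s\ge2$ depends on later costs, so we evaluate it after a delay $\ell_s=\lceil\log^2s\rceil$:
\begin{equation}\label{eq:ys}
y_s=g_K\Big(C_s,\ \sum_{j=0}^{\ell_s-1}(L_K^j)^\top E_K^\top C_{s+1+j}E_KL_K^j\Big)X_K,\qquad K=K_s^\star .
\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{Corrected Riccati Update}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrices $A$, $B$, $W$ and a stable gain $K_1$
\STATE set $M_i=0\in\real^{m\times n}$ for all $i\ge1$; apply $u_1=-K_1x_1$ and receive $C_1$
\FOR{$t=2,3,\ldots$}
\STATE solve the Riccati equation for $K_t^\star=K(\bar C_{t-1})$
\STATE set $D_t=-\frac1t\sum_{i\le\log_2t}2^{-i}\varphi_{i,t}M_i$
\STATE if $K_t^\star+D_t$ is not stable, set $D_t=0$
\STATE apply $u_t=-(K_t^\star+D_t)x_t$ and receive $C_t$
\IF{$t=s+\ell_s$ for some $s\ge2$}
\STATE compute $y_s$ by~\eqref{eq:ys} and add $\varphi_{i,s}\,y_s/s$ to $M_i$ for each $i\le\log_2s$
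\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Requirements of Algorithm~\ref{alg}]
The algorithm uses neither the horizon nor any bound on the costs or on the Riccati solutions. Unlike the algorithm of~\cite{agl}, it uses $W$. Each round takes one Riccati equation, at most one Lyapunov equation, and $\cO(\log^2t)$ further matrix operations. Every gain it applies is stable.
\end{remark}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] Uniformly over cost sequences in $\cC$, Algorithm~\ref{alg} satisfies
\[
\cR(T)\le(\Gamma(\cC)+o(1))\log T .
\]
More strongly, it satisfies
\[
\lim_{\eps\downarrow0}\ \limsup_{T\to\infty}\ \sup_{C_1,\ldots,C_T\in\cC^\eps}\frac{\cR(T)}{\log T}\le\Gamma(\cC).
\]
\item[(b)] For every cost structure $\cA\supseteq\cC$ and every $\eps>0$,
\[
\liminf_{T\to\infty}\frac{\cR^\star(T,\cC^\eps\cap\cA)}{\log T}\ge\Gamma(\cC).
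\]
\end{enumerate}
In particular, for every such system and every $\cC$, both the lower and the upper limit of $\cR^\star(T,\cC^\eps)/\log T$ tend to $\Gamma(\cC)$ as $\eps\downarrow0$.
\end{theorem}

\begin{corollary}\label{cor:exact}
Under Assumption~\ref{ass},
\[
\cR^\star(T,\cC)=(\Gamma(\cC)+o(1))\log T,
\]
and Algorithm~\ref{alg} attains this value, in each of the following cases.
\begin{enumerate}
\item[(i)] $\cC=\cC(\mu,\sigma)=\{C\in\cA:C\succeq\mu I,\ \Tr Q\le\sigma,\ \Tr R\le\sigma\}$, where $\cA$ is of type (I) or (II), $\mu>0$ is fixed, and $\sigma$ lies outside a countable set.
\item[(ii)] $\cC$ is a strictly convex body in a cost structure $\cA$, for example a Frobenius ball.
\end{enumerate}
\end{corollary}

For $m=1$ and type (II), the set in (i) is exactly the class of costs in~\cite[Assumption 4.1]{agl}, and $\Gamma$ is given by Proposition~\ref{prop:single}.

The proof proceeds as follows. Lemmas~\ref{lem:expansion} and~\ref{lem:penalty} compute the regret of the algorithm up to $\cO(1)$. They show that any sequence with nonnegative regret must look neutral when round $t$ is given weight $1/t$, and part (a) follows by compactness. For part (b) we run a schedule. Its fluctuations move the leader, so we adjust the costs slightly in each round, by Lemma~\ref{lem:repair}, to keep the current leader optimal.

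\subsection*{Proof of Theorem~\ref{thm:main}(a)}

Fix a compact convex set $\cD\supseteq\cC$ of positive-definite matrices. In this part, all $\cO(\cdot)$ terms are uniform in $T$ and in $C_1,\ldots,C_T\in\cD$. Extend the sequence to all $t\in\mathbb Z$ by a fixed element of $\cC$, and put
\[
\omega_t=\big(\bar C_{t-1},(C_{t+j})_{j\in\mathbb Z}\big)\in\Omega=\cD\times\cD^{\mathbb Z},\qquad t\ge2 .
\]
The space $\Omega$ is compact and metrizable. For $\omega=(\bar C,c)$ let $K=K(\bar C)$, take $p_1$ and $h_1$ from~\eqref{eq:ph}, and define
\[
f(\omega)=\Tr\big(G(\bar C)^{-1}\gamma_K(c_0)X_K(\gamma_K(c_0)-2h_1)^\top\big),\qquad y(\omega)=g_K(c_0,p_1)X_K .
\]
Both functions are continuous, by~\eqref{eq:lyap}.

\begin{lemma}\label{lem:expansion}
Fix $K_1$, and let $K_t=K_t^\star+D_t$ for $t\ge2$, where the $D_t$ do not depend on the noise and $\|D_t\|=\cO(t^{-1}\log t)$. Then the policies $u_t=-K_tx_t$ have regret
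\[
\cR(T)=\sum_{t=2}^T\Big(\frac{f(\omega_t)}t+2D_t\bullet y(\omega_t)\Big)+\cO(1).
\]
\end{lemma}

\begin{proof}
Write $L_t=L_{K_t}$, $L_t^\star=L_{K_t^\star}$, $X_t=\E x_tx_t^\top$ and $X_t^\star=X_{K_t^\star}$. By~\eqref{eq:taylor},
\begin{equation}\label{eq:delta}
\delta_t:=K_{t+1}^\star-K_t^\star=-\tfrac1t\,G(\bar C_{t-1})^{-1}\gamma_{K_t^\star}(C_t)+\cO(t^{-2}).
\end{equation}

\emph{Step 1: stability.} We use the sequential stability argument of~\cite{cohen,agl}. By~\eqref{eq:lyap}, for all $t$ beyond a fixed time,
\[
L_t^\top P(\bar C_t)L_t\preceq\big(1-\tfrac{\mu}{2\nu}\big)P(\bar C_{t-1}).
\]
So there is $\rho<1$ such that any product of $j$ consecutive matrices $L_t$ is $\cO(\rho^j)$. The same holds for the matrices $L_t^\star$, and for the powers $(L_t^\star)^j$. From
\[
X_{t+1}-X_{t+1}^\star=L_t(X_t-X_t^\star)L_t^\top+\cO(\|D_t\|+1/t)
\]
we get $X_t-X_t^\star=\cO(t^{-1}\log t)$, and $X_t-X_t^\star=\cO(1/t)$ if all $D_t$ vanish. Since $L_{t+i}^\star-L_t^\star=\cO(i/t)$, replacing one factor at a time gives
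\begin{equation}\label{eq:freeze}
L^\star_{s+j}\cdots L^\star_{s+1}=(L_t^\star)^j+\cO(j^2\rho^j/t),\qquad s\in\{t,t+1\}.
\end{equation}

\emph{Step 2: the case $D_t=0$.} Apply~\eqref{eq:square} to $S_t$ and to $S_{t-1}$, each with its own Riccati solution, and subtract. With $\Delta_t=P(S_t)-P(S_{t-1})$ and $Y_t=X_{t+1}-X_t$, we obtain for $t\ge2$
\begin{equation}\label{eq:stage}
\E z_t^\top C_tz_t=\Delta_t\bullet W+\Tr\big(\delta_t^\top G(S_t)\delta_tX_t\big)-\Delta_t\bullet Y_t .
\end{equation}
The first terms sum to $J(S_T)+\cO(1)$, which by Lemma~\ref{lem:comparator} is the benchmark cost up to $\cO(1)$. By~\eqref{eq:delta}, the second term is
\[
\tfrac1t\Tr\big(G(\bar C_{t-1})^{-1}\gamma_{K_t^\star}(C_t)X_t^\star\gamma_{K_t^\star}(C_t)^\top\big)+\cO(t^{-2}).
\]
For the third term, note that $Y_{t+1}=L_{t+1}Y_tL_{t+1}^\top+Z_t$, where
\[
Z_t=L_{t+1}X_tL_{t+1}^\top-L_tX_tL_t^\top=-B\delta_tX_t^\star L_t^\top-L_tX_t^\star\delta_t^\top B^\top+\cO(t^{-2}).
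\]
Unroll this recursion and exchange the order of summation. With $\Phi_{t,j}=L_{t+1+j}\cdots L_{t+2}$ and $\Phi_{t,0}=I$,
\[
\sum_{t=2}^T\Delta_t\bullet Y_t=\cO(1)+\sum_{t=2}^{T-1}Z_t\bullet\sum_{j=0}^{T-t-1}\Phi_{t,j}^\top\Delta_{t+1+j}\Phi_{t,j}.
\]
By~\eqref{eq:taylor}, $\Delta_{t+1+j}=P_{K_t^\star}(C_{t+1+j})+\cO((j+1)/t)$. Together with~\eqref{eq:freeze}, this shows that the inner sum is $\cL_{K_t^\star}(p_1(\omega_t))+\cO(1/t+\rho^{T-t})$. Since $Z_t=\cO(1/t)$,
\[
-\sum_{t=2}^T\Delta_t\bullet Y_t=2\sum_{t=2}^T\Tr\big(\delta_tX_t^\star h_1(\omega_t)^\top\big)+\cO(1).
\]
Inserting~\eqref{eq:delta} and summing~\eqref{eq:stage} proves the lemma when $D_t=0$.

\emph{Step 3: general $D_t$.} Put $K_1^\star=K_1$. Define the cost-to-go of the leader by $H_{T+1}=0$ and $H_t=q_{K_t^\star}(C_t,H_{t+1})$. By~\eqref{eq:freeze}, $H_{t+1}=p_1(\omega_t)+\cO(1/t+\rho^{T-t})$. Telescoping $H_t\bullet X_t$ and using~\eqref{eq:quad}, the cost of the gains $K_t$ exceeds that of the gains $K_t^\star$ by
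\[
\sum_{t=2}^T\big(q_{K_t}(C_t,H_{t+1})-H_t\big)\bullet X_t
=\sum_{t=2}^T\Big(2D_t\bullet\big(g_{K_t^\star}(C_t,H_{t+1})X_t\big)+\cO(\|D_t\|^2)\Big).
\]
Each summand is $2D_t\bullet y(\omega_t)+\cO(t^{-2}\log^2t+\rho^{T-t})$, and the errors have a bounded sum.
\end{proof}

\begin{lemma}\label{lem:penalty}
The regret of Algorithm~\ref{alg} is
\[
\cR(T)=\sum_{t=2}^T\frac{f(\omega_t)}t-\sum_{i\ge1}2^{-i}\Big\|\sum_{t=2}^T\frac{\varphi_{i,t}\,y_t}t\Big\|_F^2+\cO(1).
\]
\end{lemma}

\begin{proof}
The $y_s$ are bounded, so $D_t=\cO(t^{-1}\log t)$ and Lemma~\ref{lem:expansion} applies. The set $K(\cD)$ is a compact subset of the open set of stable gains, so the stability check in the algorithm intervenes only before a fixed time. At round $t$, at most $\ell_t$ earlier gradients are still pending. Hence
\[
D_t=\tilde D_t+\cO(t^{-2}\log^2t),\qquad\tilde D_t=-\frac1t\sum_i2^{-i}\varphi_{i,t}\sum_{2\le s<t}\frac{\varphi_{i,s}\,y_s}s .
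\]
Also $y(\omega_t)-y_t=\cO(\rho^{\ell_t})$, which is summable. We may therefore replace $D_t\bullet y(\omega_t)$ by $\tilde D_t\bullet y_t$ at a total cost of $\cO(1)$. With $v_{i,t}=\varphi_{i,t}y_t/t$,
\[
2\sum_t\tilde D_t\bullet y_t=-\sum_i2^{-i}\Big(\Big\|\sum_tv_{i,t}\Big\|_F^2-\sum_t\|v_{i,t}\|_F^2\Big),
\]
and $\sum_t\|v_{i,t}\|_F^2=\cO(1)$ uniformly in $i$.
\end{proof}

Suppose now that (a) fails. Then there are $\beta>0$, $\eps_k\downarrow0$, $T_k\to\infty$ and sequences in $\cC^{\eps_k}$ with $\cR(T_k)\ge(\Gamma+\beta)\log T_k$. Take $\cD=\cC^{\eps_1}$. For the $k$th sequence, let $\Lambda_k$ be the probability measure on $\Omega$ that gives $\omega_t$ a weight proportional to $1/t$, for $2\le t\le T_k$. Along a subsequence, $\Lambda_k$ converges weakly to a measure $\Lambda$ on $\cC\times\cC^{\mathbb Z}$. Let $\omega=(\bar C,c)$ have law $\Lambda$, and put $K=K(\bar C)$ and $Y=G(\bar C)$. By Lemma~\ref{lem:penalty},
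\begin{equation}\label{eq:contra}
\E f(\omega)\ge\Gamma+\beta .
\end{equation}
We contradict this in three steps.

\emph{Stationarity.} The point $\omega_{t+1}$ arises from $\omega_t$ by shifting the second component and moving the first by $\cO(1/t)$. The weights $1/t$ have bounded total variation and a divergent sum. Hence $\Lambda$ is invariant under the shift of $c$ with $\bar C$ held fixed.

\emph{Neutrality.} Since $\cR(T_k)\ge0$ and $f$ is bounded, Lemma~\ref{lem:penalty} shows that $\sum_t\varphi_{i,t}y_t/t$ is $\cO(\sqrt{\log T_k})$ for each fixed $i$. Dividing by $\log T_k$ gives $\E[\varphi_i(\omega)y(\omega)]=0$ for all $i$. A finite signed measure on a Euclidean space is determined by its Fourier transform at rational points, so $\E[y(\omega)\mid\bar C,(c_j)_{j<0}]=0$. The matrix $X_K\succeq W$ is invertible and is a function of $\bar C$. Therefore
\[
\E[g_K(c_0,p_1)\mid\bar C,(c_j)_{j<0}]=0 .
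\]
Stationarity and neutrality can each be tested on countably many functions. So for almost every $\bar C$, the conditional law of $c$ is that of a $K$-neutral process. Let $(\hat G,\hat V)\in\cS_K$ be its curvature and variance. Lemma~\ref{lem:mart} gives
\begin{equation}\label{eq:cond}
\E[\gamma_K(c_0)\mid\bar C]=0,\qquad\E[G_K(c_0)\mid\bar C]=\hat G,\qquad\E[f(\omega)\mid\bar C]=\Tr(Y^{-1}\hat V).
\end{equation}

\emph{Balance of the curvature.} Let $\chi$ and $\psi$ be polynomials. The sequence $\chi(K(\bar C_t))\,\psi(G(\bar C_t))$ is bounded, and $\bar C_t-\bar C_{t-1}=(C_t-\bar C_{t-1})/t$. Expand its increments by~\eqref{eq:der}, with errors $\cO(t^{-2})$. Summing them and dividing by $\log T_k$ gives in the limit
\[
\E\Big[-\psi(Y)\,\nabla\chi(K)\bullet\big(Y^{-1}\gamma_K(c_0)\big)+\chi(K)\,\nabla\psi(Y)\bullet\big(G_K(c_0)-Y\big)\Big]=0 .
\]
The first term has mean zero by~\eqref{eq:cond}. Since $\chi$ is arbitrary,
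\[
\E\big[\nabla\psi(Y)\bullet(\hat G-Y)\mid K\big]=0
\]
almost surely, simultaneously for all rational polynomials $\psi$. For almost every value of $K$ we may thus integrate the inequality of Proposition~\ref{prop:potential} against the conditional law given $K$. This yields $\E[\Tr(Y^{-1}\hat V)\mid K]\le\Gamma$. By~\eqref{eq:cond}, $\E f(\omega)\le\Gamma$, contrary to~\eqref{eq:contra}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}(b)}

Let $\cV$ be the linear space parallel to $\cA$. In all three structures it contains $P^\sharp$ for every $P\in\Sym^n$.

\begin{lemma}\label{lem:repair}
Let $\cD\subset\cA$ be a compact set of positive-definite matrices. For all $K'\in K(\cD)$ and $(C,P)\in\cA\times\Sym^n$, the equation
\[
g_{K'}(C+\Delta^C,P+\Delta^P)=0
\]
has a solution $(\Delta^C,\Delta^P)\in\cV\times\Sym^n$. The solution of least Frobenius norm is $\cO(\|g_{K'}(C,P)\|)$, uniformly in $K'$.
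\end{lemma}

\begin{proof}
Let $K'=K(C')$ with $C'\in\cD$, and put $P'=P(C')$. Then $(C'-C,P'-P)$ is a solution. It suffices to show that the rank of $g_{K'}$ on $\cV\times\Sym^n$ does not depend on $K'$. Its pseudoinverse is then continuous, hence bounded, on $K(\cD)$.

In structure (I) the map is onto, because of the block $N$. Otherwise $C'=\diag(Q',R')$ and $R'K'=B^\top P'L_{K'}$. So $R_0K'$ lies in the range of $P\mapsto B^\top PL_{K'}$, and in both (II) and (III) we need only the rank of this map. The matrices
\[
M=I+BR'^{-1}B^\top P',\qquad M'=I+R'^{-1}B^\top P'B
\]
are invertible, since their eigenvalues are at least one. They satisfy $ML_{K'}=A$ and $MB=BM'$. Substituting $P=M^\top\tilde PM$ gives $B^\top PL_{K'}=M'^\top B^\top\tilde PA$. The rank is therefore that of $\tilde P\mapsto B^\top\tilde PA$.
\end{proof}

Fix a schedule with gain $K$ and value $v$, and fix a $K$-neutral process for each of the finitely many pairs that it uses. We construct a random cost sequence in $\cC^\eps\cap\cA$, independent of the noise and of the controller's seed, on which every controller has expected regret at least nearly $v\log T$. We may decrease $\eps$ so that $\cD=\cC^{2\eps}\cap\cA$ consists of positive-definite matrices. Choose $C^\circ\in\cC$ with $K(C^\circ)=K$, and put $P^\circ=P(C^\circ)$.

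\emph{Step 1: construction.} We choose a large block length $d$, put $r=d^{-1/2}$, and then choose a large multiple $t_0$ of $d$. The constants in $\cO(\cdot)$ below do not depend on $d$, $t_0$, $T$ or the controller. For $t<t_0$ put $C_t=C^\circ$ and $K_t=K$, and for $t\le t_0$ put $\Pi_t=P^\circ$. The matrix $\Pi_t$ will serve as the expected cost-to-go from round $t$. For $t\ge t_0$ put
\[
\tilde S_{t-1}=S_{t-1}+(\Pi_t-P^\circ)^\sharp,\qquad K_t=K(\tilde S_{t-1}).
\]
In particular $K_{t_0}=K$.

Write $t\ge t_0$ as $kd+j$ with $0\le j<d$. For each block $k$, draw an independent copy $c^{(k)}$ of the process that the schedule prescribes at $s=\log(kd)$. Let $\pi^{(k)}$ and $\xi^{(k)}$ be as in Lemma~\ref{lem:mart}. Let $\mathcal F_t$ be generated by the copies of the earlier blocks and by $(c_i^{(k)})_{i<j}$, and let $\mathcal F_t$ be trivial for $t<t_0$. From now on $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

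Put $e_k=1$ if $\|K_s-K\|\le r$ for all $t_0\le s\le kd$, and $e_k=0$ otherwise. With $a_j=\min\{1,jr,(d-j)r\}$, define
\[
\hat C_t=C^\circ+e_ka_j\big(c_j^{(k)}-C^\circ\big)\in\cC,\qquad\hat\Pi_t=P^\circ+e_ka_j\big(\pi_j^{(k)}-P^\circ\big).
\]
Thus each copy is faded in and out. Since $a_0=a_d=0$ and $|a_{j+1}-a_j|\le r$, equation~\eqref{eq:pi} gives
\begin{equation}\label{eq:approx}
\E_t\,g_K(\hat C_t,\hat\Pi_{t+1})=\cO(r),\qquad\E_t\,q_K(\hat C_t,\hat\Pi_{t+1})=\hat\Pi_t+\cO(r).
\end{equation}
Let $(\Delta_t^C,\Delta_t^P)$ be the least-norm solution in Lemma~\ref{lem:repair} for the gain $K_t$ and the pair $\E_t(\hat C_t,\hat\Pi_{t+1})$. Set
\[
\Pi_{t+1}=\hat\Pi_{t+1}+\Delta_t^P,\qquad
\Delta_t^Q=\Pi_t-\E_t\,q_{K_t}(\hat C_t+\Delta_t^C,\Pi_{t+1}),\qquad
C_t=\hat C_t+\Delta_t^C+(\Delta_t^Q)^\sharp .
\]
The gain $K_t$ and the three corrections are $\mathcal F_t$-measurable, and $(C_t,\Pi_{t+1})$ is $\mathcal F_{t+1}$-measurable. Adding $(\Delta_t^Q)^\sharp$ leaves $g_{K_t}$ unchanged and adds $\Delta_t^Q$ to $q_{K_t}$. Hence, for all $t$,
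\begin{equation}\label{eq:exact}
\E_t\,g_{K_t}(C_t,\Pi_{t+1})=0,\qquad\E_t\,q_{K_t}(C_t,\Pi_{t+1})=\Pi_t .
\end{equation}
By~\eqref{eq:key}, the increment $\Theta_t=\tilde S_t-\tilde S_{t-1}=C_t+(\Pi_{t+1}-\Pi_t)^\sharp$ satisfies
\begin{equation}\label{eq:theta}
\E_t\,\gamma_{K_t}(\Theta_t)=0,\qquad\E_t\,P_{K_t}(\Theta_t)=\E_t\,\Pi_{t+1}.
\end{equation}

\emph{Step 2: the construction is well defined.} We show by induction on $t\ge t_0$ that $\tilde S_{t-1}/(t-1)\in\cD$ and $\|K_t-K\|\le2r$. Suppose this holds up to time $t$. By~\eqref{eq:approx} and Lemma~\ref{lem:repair}, $\Delta_s^C$ and $\Delta_s^P$ are $\cO(r)$ for $s\le t$, with a constant independent of $t$. The same then holds for $\Delta_t^Q$, because $\Pi_t-\hat\Pi_t$ is $\Delta_{t-1}^P$, or zero when $t=t_0$.

The matrices $\hat\Pi_t$ are uniformly bounded and uniformly positive-definite. So for large $d$ we have $C_t\in\cC^\eps\cap\cA$, and $\Pi_{t+1}$ is positive-definite and uniformly bounded. For large $t_0$ it follows that $\tilde S_t/t\in\cD$. By~\eqref{eq:taylor},
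\begin{equation}\label{eq:Kmart}
K_{t+1}-K_t=-G(\tilde S_{t-1})^{-1}\gamma_{K_t}(\Theta_t)+\cO(t^{-2})=\cO(1/t).
\end{equation}
In a block with $e_k=1$, the gain starts within $r$ of $K$ and moves by $\cO(d/t_0)$, which is at most $r$ for large $t_0$. In a block with $e_k=0$, the increment $\Theta_t$ is $\mathcal F_t$-measurable. Then~\eqref{eq:theta} gives $\gamma_{K_t}(\tilde S_t)=0$, so $K_{t+1}=K_t$. This completes the induction.

By~\eqref{eq:theta} and~\eqref{eq:Kmart}, $K_t-K$ is a martingale with increments $\cO(1/t)$, plus a remainder $\cO(1/t_0)$. Let $\mathcal E$ be the event that $e_k=1$ for all blocks. Doob's maximal inequality gives $\mathbb P(\mathcal E^c)=\cO(1/(r^2t_0))$, which is at most $r$ for large $t_0$.

\emph{Step 3: a bound for all controllers.} By~\eqref{eq:exact} and Lemma~\ref{lem:verify}, every controller has expected cost at least $\sum_{t\le T}\E\,\Pi_{t+1}\bullet W-\cO(1)$. By Lemma~\ref{lem:comparator} and~\eqref{eq:taylor}, the benchmark cost is $J(\tilde S_T)+\cO(1)$. We have $J(\tilde S_{t_0-1})=\sum_{t<t_0}\Pi_{t+1}\bullet W$. Expand each later increment $J(\tilde S_t)-J(\tilde S_{t-1})$ by~\eqref{eq:taylor}. By~\eqref{eq:theta}, its linear term has mean $\E\,\Pi_{t+1}\bullet W$. Therefore
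\begin{equation}\label{eq:bayes}
\E\,\cR(T)\ge\sum_{t=t_0}^T\E\Tr\big(G(\tilde S_{t-1})^{-1}\gamma_{K_t}(\Theta_t)X_{K_t}\gamma_{K_t}(\Theta_t)^\top\big)-\cO(1).
\end{equation}
Each trace is nonnegative and $\cO(1/t)$.

\emph{Step 4: evaluation.} Keep $d$ and $t_0$ fixed and let $t\to\infty$. Write $c_{(t)}=c_j^{(k)}$ for $t=kd+j$. Call round $t$ \emph{full} if $a_j=a_{j+1}=1$. In each block, all but a fraction $\cO(r)$ of the rounds are full. On $\mathcal E$ we thus have
\[
G(\tilde S_{t-1})=G_{K_t}(\tilde S_{t-1})=\sum_{t_0\le s<t}G_K(c_{(s)})+\cO(rt+t_0).
\]
The blocks are independent, so each entry of the last sum has variance $\cO(td)$. The mean of the sum is
\[
\int_0^tG(\log s)\,ds+o(t)=t\,\bar G(\log t)+o(t),
\]
where $G(\cdot)$ and $\bar G(\cdot)$ are those of the schedule. In a full round on $\mathcal E$ we also have $\gamma_{K_t}(\Theta_t)=\xi_j^{(k)}+\cO(r)$ and $X_{K_t}=X_K+\cO(r)$. Make these substitutions on $\mathcal E$, and then remove the indicator of $\mathcal E$ at a cost of $\cO(r/t)$. By Lemma~\ref{lem:mart}, a full round contributes to~\eqref{eq:bayes} at least
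\[
\frac1t\Big(\Tr\big(\bar G(\log t)^{-1}V(\log(kd))\big)-\cO(r)-o(1)\Big).
\]
The other rounds have total weight $\sum1/t=\cO(r\log T)$. The sum over $t$ is a Riemann sum in the variable $\log t$, so
\[
\E\,\cR(T)\ge\big(v-\cO(r)-o(1)\big)\log T
\]
uniformly over controllers. The worst-case regret of a controller is at least its average regret. Letting $T\to\infty$, then $d\to\infty$, and taking the supremum over schedules proves (b). \qed

\subsection*{Proof of Corollary~\ref{cor:exact}}

By Theorem~\ref{thm:main}(a), only the lower bounds are needed.

(i) Let $\sigma'<\sigma$ be such that $\cC(\mu,\sigma')$ is nonempty. For small $\eps$,
\[
\cC(\mu,\sigma')^\eps\cap\cA\subseteq\cC\big(\mu-\eps,\sigma'+(n+m)\eps\big)\subseteq(1-\eps/\mu)\,\cC(\mu,\sigma).
\]
The minimax regret is homogeneous in the costs. So Theorem~\ref{thm:main}(b) gives
\[
\liminf_{T\to\infty}\frac{\cR^\star(T,\cC(\mu,\sigma))}{\log T}\ge\Gamma(\cC(\mu,\sigma')).
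\]
The right side is nondecreasing in $\sigma'$. It therefore tends to $\Gamma(\cC(\mu,\sigma))$ as $\sigma'\uparrow\sigma$, for all but countably many $\sigma$.

(ii) A schedule of positive value uses a nonconstant process. The mean $C^\circ$ of this process is not an extreme point of $\cC$, so it is interior to $\cC$ in $\cA$. Replace every process $c$ in the schedule by $C^\circ+(1-\delta)(c-C^\circ)$. This preserves neutrality, by linearity, and changes the value by $\cO(\delta)$. Apply Theorem~\ref{thm:main}(b) to the set $C^\circ+(1-\delta)(\cC-C^\circ)$, which lies in the interior of $\cC$, and let $\delta\downarrow0$. If $\Gamma(\cC)=0$, apply it to a single interior point. \qed

\begin{remark}[Scope]\label{rem:scope}
Part (a) covers the costs of~\cite{agl} for every $m$. When $m\ge2$ and $R_t$ varies freely, however, the matching lower bound uses cross terms $N_t$ of arbitrarily small size. We do not know whether $\Gamma(\cC)$ remains optimal in that case if cross terms are forbidden. The compactness argument gives no rate for the $o(1)$ term. Finally, Lemmas~\ref{lem:expansion} and~\ref{lem:penalty} do not use $W\succ0$. So Algorithm~\ref{alg} has regret $\cO(\log T)$ also for singular $W$, but we do not identify the optimal coefficient there.
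\end{remark}

\section{Examples}\label{sec:examples}

We first compute $\Gamma$ for fully actuated systems. In this section $J(Q)$ stands for $J(\diag(Q,R_0))$.

\begin{proposition}\label{prop:full}
Let $n=m$, let $A$ and $B$ be invertible, and let $W\succ0$. Let $\cC=\{\diag(Q,R_0):Q\in\mathcal Q\}$, where $\mathcal Q$ is a compact convex set of positive-definite matrices with nonempty interior in $\Sym^n$. Then
\[
\lim_{T\to\infty}\frac{\cR^\star(T,\cC)}{\log T}=\Gamma(\cC)=\max\ \E\Big[-\mathrm D^2J(\E Q)[Q-\E Q,\,Q-\E Q]\Big],
\]
where the maximum is over random matrices $Q$ with values in $\mathcal Q$.
\end{proposition}

\begin{proof}
Let $c_j=\diag(Q_j,R_0)$ be $K$-neutral. The relation $ML_K=A$ from the proof of Lemma~\ref{lem:repair} shows that $L_K$ is invertible. Neutrality reads $B^\top(\E_0p_1)L_K=R_0K$, so $\E_0p_1$ is a deterministic matrix $P$ that depends only on $K$. All $K$-neutral processes thus have the same curvature $G=R_0+B^\top PB$, and constant schedules suffice.

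Moreover, $\E_0p_2=\E_0\E_1p_2=P$ and $p_1=Q_1+K^\top R_0K+L_K^\top p_2L_K$. Hence $\E_0Q_1$ is deterministic. So the centered matrices $\gamma_K(c_i)$ and $\gamma_K(c_j)$ are uncorrelated when $|i-j|\ge2$. Splitting their sum into even and odd indices and using~\eqref{eq:der} gives
\[
\Tr(G^{-1}V)\le2\,\E\Tr\big(G^{-1}\gamma_K(c_0)X_K\gamma_K(c_0)^\top\big)
=\E\big[-\mathrm D^2J(\E Q_0)[Q_0-\E Q_0,Q_0-\E Q_0]\big].
\]
Conversely, draw independent copies of any $Q$ and use each one twice in a row, as in lower bounds for delayed prediction~\cite{wo}. A uniformly random phase makes this process stationary. It has $\E_0Q_j=\E Q$ for all $j\ge1$, so it is neutral, and it attains equality above. This proves the formula for $\Gamma(\cC)$.

The formula is continuous when $\mathcal Q$ is shrunk toward an interior point. Theorem~\ref{thm:main} with structure (III) therefore gives the limit.
\end{proof}

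An i.i.d.\ process yields only half of this value. For a scalar system with $AB\ne0$ and $\mathcal Q=[q_-,q_+]$, where $0<q_-<q_+$, the formula becomes
\begin{equation}\label{eq:scalar}
\Gamma(\cC)=\max_{q_-\le q\le q_+}(q-q_-)(q_+-q)\,|J''(q)|>0 .
\end{equation}
We now show that following the leader does not attain it.

\begin{proposition}\label{prop:ftl}
In this scalar setting, let $q_*$ attain the maximum in~\eqref{eq:scalar}, and let $L_*$ be the optimal closed loop for the cost $\diag(q_*,R_0)$. Consider a linear controller whose gains do not depend on the noise and satisfy $K_t=K_t^\star+\cO(t^{-2})$ on every cost sequence. The algorithm of~\cite{agl} is such a controller. Then
\[
\sup_{C_1,C_2,\ldots\in\cC}\ \liminf_{T\to\infty}\frac{\cR(T)}{\log T}\ge\Big(\frac12+\frac1{1-L_*^2}\Big)\Gamma(\cC)\ge\frac32\,\Gamma(\cC).
\]
\end{proposition}

\begin{proof}
After its single reset, the algorithm of~\cite{agl} sets $P_t=P_{K_t}(\bar C_t)$ and takes for $K_{t+1}$ the minimizer of $K\mapsto q_K(\bar C_t,P_t)$. For scalar systems, $P_t$ is bounded and $K_{t+1}-K_t=\cO(1/t)$ \cite[Proposition A.1, Lemma 5.3 and the proof of Corollary 5.4]{agl}. By~\eqref{eq:quad},
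\[
P_t=q_{K_t}(\bar C_t,P_t)=q_{K_{t+1}}(\bar C_t,P_t)+\cO(t^{-2})\le q_{K_{t+1}^\star}(\bar C_t,P_t)+\cO(t^{-2}).
\]
With~\eqref{eq:lyap}, this gives $0\le P_t-P(\bar C_t)=\cO(t^{-2})$. Hence $K_{t+1}=K_{t+1}^\star+\cO(t^{-2})$.

Now take a periodic sequence $(Q_j)$ whose period consists of one run of $q_-$ and one run of $q_+$. Let $\bar q$ be its mean, and let $K,L,X,G$ be the optimal gain, closed loop, covariance and curvature for $\bar q$. Put $\beta=BL/(1-L^2)$. Then
\[
\gamma_j:=\gamma_K(\diag(Q_j,R_0))=-\beta(Q_j-\bar q),\qquad h_1=\text{const}-\sum_{j\ge0}L^{2j}\gamma_{1+j}.
\]
Let $\langle\cdot\rangle$ denote the average over shifts of the sequence, so that $\langle\gamma_0\rangle=0$. By Lemma~\ref{lem:expansion},
\[
\lim_{T\to\infty}\frac{\cR(T)}{\log T}=\frac XG\Big(\langle\gamma_0^2\rangle+2\sum_{j\ge0}L^{2j}\langle\gamma_0\gamma_{1+j}\rangle\Big).
\]
By~\eqref{eq:der}, $X\beta^2/G=|J''(\bar q)|/2$. Let the period tend to infinity with $\bar q\to q_*$. For each fixed $j\ge0$, $(X/G)\langle\gamma_0\gamma_j\rangle$ then tends to $\Gamma(\cC)/2$. The claim follows by dominated convergence.
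\end{proof}

For example, take $A=R_0=W=1$ and $B=b>0$. Then $J(q)=q/2+\sqrt{q^2/4+q/b^2}$, and
\[
\Gamma(\cC)=\max_{q_-\le q\le q_+}\frac{2(q-q_-)(q_+-q)}{b\,(b^2q^2+4q)^{3/2}},\qquad L_*=\frac1{1+b^2J(q_*)}.
\]
As $b\downarrow0$ we have $1-L_*^2=\cO(b)$. The coefficient of the algorithm of~\cite{agl} therefore exceeds that of Algorithm~\ref{alg} by a factor of order at least $1/b$.

\appendix
\section{Appendix}

The three lemmas below use standard linear quadratic arguments. They hold for every $W\succeq0$.

\begin{lemma}\label{lem:smooth}
The maps $K,P,G,J$ are smooth on the positive-definite cone and satisfy~\eqref{eq:der}.
\end{lemma}

\begin{proof}
The matrix $P_K(C)$ solves $P=q_K(C,P)$ and is smooth in the stable gain $K$. By~\eqref{eq:quad}, its derivative in $K$ along $D$ is
\begin{equation}\label{eq:dP}
\cL_K\big(D^\top\gamma_K(C)+\gamma_K(C)^\top D\big).
\end{equation}
This vanishes at $K=K(C)$. At that gain, the derivative of $\gamma_K(C)$ along $D$ is therefore $G(C)D$. The implicit function theorem, applied to $\gamma_K(C)=0$, gives smoothness and the formula for $\mathrm DK$. The formulas for $\mathrm DP$ and $\mathrm DG$ follow from the chain rule. Finally, $\mathrm DJ(C)[\Delta]=P_{K(C)}(\Delta)\bullet W$. Differentiate once more, using~\eqref{eq:dP} with $\Delta$ in place of $C$ and the identity $\cL_K(Y)\bullet W=Y\bullet X_K$.
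\end{proof}

\begin{lemma}\label{lem:verify}
Let $(\mathcal F_t)$ be a filtration independent of $x_1$, the noise and the controller's seed. Let $\Pi_t$, $K_t$ and $C_{t-1}$ be bounded and $\mathcal F_t$-measurable, with $C_t\succeq\mu I$ and $0\preceq\Pi_t\preceq\nu I$, where $0<\mu<\nu$. Suppose that~\eqref{eq:exact} holds. Put $\varrho=1-\mu/\nu$ and $\theta_t=1-\varrho^{T+1-t}$. Then every controller satisfies
\[
\E\sum_{t=1}^Tz_t^\top C_tz_t\ge\theta_1\,\E\,x_1^\top\Pi_1x_1+\sum_{t=1}^T\theta_{t+1}\,\E\,\Pi_{t+1}\bullet W .
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite, so that each $z_t$ is square integrable. Put $U_t=\E\,x_t^\top\Pi_tx_t$. Condition on $\mathcal F_t$, $x_1$, $w_1,\ldots,w_{t-1}$ and the seed. This fixes $z_t$, and the conditional mean of $(C_t,\Pi_{t+1})$ is $\E_t(C_t,\Pi_{t+1})$. So~\eqref{eq:square} and~\eqref{eq:exact} give
\[
\E\,z_t^\top C_tz_t\ge U_t-U_{t+1}+\E\,\Pi_{t+1}\bullet W .
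\]
We also have $\E\,z_t^\top C_tz_t\ge(1-\varrho)U_t$. Combine these two bounds with weights $\theta_{t+1}$ and $1-\theta_{t+1}$. Since $\theta_{t+1}+(1-\theta_{t+1})(1-\varrho)=\theta_t$,
\[
\E\,z_t^\top C_tz_t\ge\theta_tU_t-\theta_{t+1}U_{t+1}+\theta_{t+1}\,\E\,\Pi_{t+1}\bullet W .
\]
Sum over $t$ and use $\theta_{T+1}=0$.
\end{proof}

\begin{lemma}\label{lem:comparator}
Uniformly over sequences in a compact convex set $\cD$ of positive-definite matrices,
\[
\inf_{K\text{ stable}}\E\sum_{t=1}^T(z_t^K)^\top C_tz_t^K=J(S_T)+\cO(1).
\]
\end{lemma}

\begin{proof}
Under $K=K(S_T)$, the second moments of the state converge to $X_K$ at a uniform geometric rate, by~\eqref{eq:lyap}. The cost of this gain is thus $(E_K^\top S_TE_K)\bullet X_K+\cO(1)=J(S_T)+\cO(1)$.

Now let $K$ be any gain, and put $Z_j=E_KL_K^jW(L_K^j)^\top E_K^\top$. Choose $\kappa\ge1$ with $C\preceq\kappa C'$ for all $C,C'\in\cD$, and put $b_j=\max\{T-\kappa(j+1),0\}$. Discarding the contribution of $x_1$, the cost of $K$ is at least
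\[
\sum_{j=0}^{T-2}(S_T-S_{j+1})\bullet Z_j\ge\sum_{j\ge0}b_j\,\bar C_T\bullet Z_j .
\]
Apply Lemma~\ref{lem:verify} with horizon $k$ to the noiseless system with initial covariance $W$, constant cost $\bar C_T$ and $\Pi_t=P(\bar C_T)$. It gives $\sum_{j<k}\bar C_T\bullet Z_j\ge(1-\varrho^k)J(\bar C_T)$ for every $k$. The $b_j$ are nonincreasing, so summation by parts yields
\[
\sum_{j\ge0}b_j\,\bar C_T\bullet Z_j\ge J(\bar C_T)\sum_{j\ge0}b_j(1-\varrho)\varrho^j\ge\Big(T-\frac\kappa{1-\varrho}\Big)J(\bar C_T)=J(S_T)-\cO(1).\qedhere
\]
\end{proof}

\end{document}
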